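# Regularization by Denoising under an $\ell_1$ Training Loss: A Sharp Lipschitz Constant and Convergence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization by denoising (RED) solves imaging inverse problems by using a denoiser as the prior. The convergence theory of its online variant (On-RED) assumes a nonexpansive denoiser, while the denoiser used with it is trained on the sum of a squared $\ell_2$ loss and an $\ell_1$ loss. We ask whether the exact minimizer of this loss is nonexpansive for log-concave priors, as the posterior mean is. It is not, but it misses by a universal amount. For every positive weight on the $\ell_1$ term, the supremum of its Lipschitz constant over all dimensions and all log-concave priors is $(1+\sqrt{\pi/2})/2=1.1266\ldots$ We deduce the exact amount of strong convexity of the data-fidelity term that makes On-RED converge for all such priors. The proof rests on a sharp trace inequality for strongly log-concave measures.

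## 1. Introduction

Many imaging problems require estimating an image $x\in\mathbb R^n$ from measurements summarized by a data-fidelity term $g$. Plug-and-play priors (PnP) [2] and RED [3] supply the missing prior information through a denoiser $\mathsf D$. RED looks for a zero of
$$\mathsf G(x)=\nabla g(x)+\tau\,(x-\mathsf D(x)),\qquad \tau>0. \tag{1}$$
Since $\mathsf G$ need not be a gradient, convergence is commonly proved by assuming that $\mathsf D$ is nonexpansive [4, 5].

Wu, Sun, Liu and Kamilov [1] introduced On-RED and analyzed it under this assumption. They trained their denoiser with the case $\alpha=1/2$ of the loss
$$\ell_\alpha(e)=(1-\alpha)\|e\|_2^2+\alpha\|e\|_1,\qquad 0\le\alpha\le1, \tag{2}$$
up to a constant factor. The case $\alpha=1$ is also in wide use [7]. It is natural to ask whether the loss and the assumption are compatible. *If training were perfect and the prior were log-concave, would the denoiser be nonexpansive? If not, how far from nonexpansive could it be?*

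For $\alpha=0$ the optimal denoiser is the posterior mean, and it is nonexpansive. For $\alpha>0$ it involves the posterior median of each pixel, and its Jacobian need not be symmetric. The best bound on its Lipschitz constant that we can extract from earlier work is $\sqrt n$. In this paper we find the exact answer, which is expressed by the constants
$$\kappa=\sqrt{\pi/2}=1.2533\ldots,\qquad \delta=\frac{\kappa-1}{2}=0.1266\ldots$$

Our contributions are the following.

- We prove that $2\mathsf D-\mathsf I$ is $\kappa$-Lipschitz for every log-concave prior, dimension, noise level and $\alpha$. Hence $\mathsf D$ is $(1+\delta)$-Lipschitz. Both constants are optimal for each $\alpha>0$, so the worst case jumps from $1$ to $1+\delta$ as soon as the $\ell_1$ term is present.

- We find the convergence threshold for a $\mu$-strongly convex $g$. If $\mu\ge\delta\tau$, On-RED converges, up to the usual minibatch error, for every log-concave prior. If $\mu<\delta\tau$, there are a log-concave prior and a quadratic $g$ for which the residual stays bounded away from zero, even with exact gradients and arbitrarily small steps.

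## 2. Background

We review the algorithm, the related work on denoisers, and the facts about log-concave measures that we use. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.1. Online Regularization by Denoising

Let $g$ be an average of component functions, and let $\widehat\nabla g$ be the average of $B$ independently sampled component gradients. On-RED is the iteration
$$x^k=x^{k-1}-\gamma\big[\widehat\nabla g(x^{k-1})+\tau(x^{k-1}-\mathsf D(x^{k-1}))\big]. \tag{3}$$
Wu *et al.* [1] bound the average of $\mathbb E\|\mathsf G(x^k)\|^2$ for $\gamma\le1/(L+2\tau)$. They assume convex components with $L$-Lipschitz gradients, iterates within a bounded distance of the zeros of $\mathsf G$, and a nonexpansive denoiser. Ryu *et al.* [6] showed for PnP that strong convexity of $g$ can compensate for an expansive denoiser, given a Lipschitz bound on its residual. Such bounds are usually assumed or enforced in training [6, 8]. We derive ours from the loss.

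### 2.2. Bayes-Optimal Denoisers

The posterior mean is well understood. It is the proximal map of a possibly nonconvex penalty [9], and PnP with this denoiser has convergence and recovery guarantees [10, 11]. Its Jacobian is the posterior covariance divided by the noise variance. For log-concave priors it is therefore nonexpansive, by the Brascamp–Lieb inequality [14].

Less is known about the posterior median. Barnes *et al.* [12] proved that in the scalar case it is linear only for Gaussian priors. Barnes and Dytso [13] studied its monotonicity and the stability of this characterization. We are not aware of an earlier dimension-free Lipschitz bound for the vector of posterior medians.

### 2.3. Log-Concave Measures

A measure is *log-concave* if it has a log-concave density on some affine subspace. Marginals and weak limits of log-concave probability measures are log-concave, and so are their one-dimensional tail functions [20, 21].

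Let $Q=e^{-V}dx$ be a probability measure with $V$ smooth and $\nabla^2V\succeq I$. Then $\operatorname{Cov}(Q)\preceq I$ [14]. Carlen, Cordero-Erausquin and Lieb [15] proved an inequality that gives $|\operatorname{Cov}(F,v\cdot x)|\le\|v\|\,\mathbb E\|\nabla F\|$. It implies that each pixel of our denoiser is a 1-Lipschitz function of the input, which is the bound $\sqrt n$ mentioned above.

Write $\|h\|_{H^1}^2=\mathbb E[h^2+\|\nabla h\|^2]$, and let $H^1$ be the completion of $C_c^\infty$ in this norm. It contains the constants. Let $\mathcal L=\Delta-\nabla V\cdot\nabla$. The functions $\mathcal Lu$ with $u\in C_c^\infty$ are dense among the mean-zero functions in $L^2(Q)$ [19, Lemma 3], and Bochner's formula gives
$$\mathbb E(\mathcal Lu)^2=\sum_i\mathbb E\|\nabla\partial_iu\|^2+\mathbb E\langle\nabla^2V\,\nabla u,\nabla u\rangle\ \ge\ \sum_i\|\partial_iu\|_{H^1}^2. \tag{4}$$
These facts yield the covariance representation of Helffer and Sjöstrand [16]. The idea of using (4) one coordinate at a time comes from Klartag [17] and Barthe and Klartag [18]. Our new ingredient is a trace inequality, Proposition 4.

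## 3. The Optimal Denoiser for the Mixed Loss

Let $x$ have a log-concave law $P$, and let $z$ be $x$ plus white Gaussian noise of variance $\sigma^2$. The posterior is $Q_z(dx)\propto e^{-\|x-z\|^2/2\sigma^2}P(dx)$. The expected training loss is minimized by
$$\mathsf D(z)=\arg\min_{m\in\mathbb R^n}\ \mathbb E_{Q_z}\,\ell_\alpha(m-x). \tag{5}$$
Training a network to predict the noise, as in [1], has the same optimum, because the two errors differ only in sign. We record three elementary properties.

**(D1)** Problem (5) separates over pixels. Its solution is unique because each marginal of $Q_z$ is log-concave. If the $i$th marginal is not a point mass, then $m=\mathsf D_i(z)$ solves
$$(1-\alpha)\,(m-\mathbb E_{Q_z}x_i)+\alpha\big(Q_z(x_i\le m)-\tfrac12\big)=0. \tag{6}$$
In particular, it lies between the mean and the median of $x_i$.

**(D2)** For fixed $z$, the value $\mathsf D(z)$ is continuous in $\alpha$, and in $P$ under weak convergence. Indeed, the convex objectives in (5) converge pointwise, and their limit has a unique minimizer.

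**(D3)** Translating $P$ or permuting its coordinates transforms $\mathsf D$ in the same way. Dilating $P$ and $\sigma$ together dilates $\mathsf D$, with a change in $\alpha$ when $0<\alpha<1$.

## 4. Convergence Analysis under Log-Concavity

We state the assumptions first and then the two positive results.

**Assumption 1.** *The data-fidelity term satisfies the following.*

*(a) The function $g$ is $\mu$-strongly convex with $\mu>0$, and $\nabla g$ is $L$-Lipschitz.*

*(b) Conditionally on the past, $\mathbb E\,\widehat\nabla g(x)=\nabla g(x)$ and $\mathbb E\|\widehat\nabla g(x)-\nabla g(x)\|^2\le\nu^2/B$.*

Part (b) is the noise model of [1]. Part (a) introduces the parameter whose critical value we determine.

**Assumption 2.** *The denoiser is given by (5) for some log-concave probability measure $P$ on $\mathbb R^n$, some $\sigma>0$ and some $\alpha\in[0,1]$.*

This covers every proper prior defined by a convex regularizer, such as total variation with box constraints. No Lipschitz condition is imposed.

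**Theorem 1.** *Under Assumption 2, for all $z,z'\in\mathbb R^n$,*
$$\big\|2(\mathsf D(z)-\mathsf D(z'))-(z-z')\big\|\le\sqrt{\pi/2}\;\|z-z'\|.$$

*Proof.* See Section 7. ∎

By the triangle inequality, $\mathsf D$ and $\mathsf I-\mathsf D$ are $(1+\delta)$-Lipschitz, and $\mathsf D-\delta\mathsf I$ is nonexpansive. The number $\pi/2$ is also the ratio of the asymptotic variances of the sample median and the sample mean of Gaussian data, and the extremal priors in Section 9 are built from this comparison.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\mu\ge\delta\tau$, and run On-RED with a step size $\gamma\in(0,1/(L+2\tau)]$. Then $\mathsf G$ has a zero $x^*$, and for all $t\ge1$,*
$$\mathbb E\Big[\frac1t\sum_{k=1}^t\|\mathsf G(x^{k-1})\|^2\Big]\le\frac{L+2\tau}{\gamma}\Big[\frac{\|x^0-x^*\|^2}{t}+\frac{\gamma^2\nu^2}{B}\Big].$$
*If $\mu>\delta\tau$, then the zero is unique and*
$$\mathbb E\|x^t-x^*\|^2\le\big(1-\gamma(\mu-\delta\tau)\big)^{2t}\|x^0-x^*\|^2+\frac{\gamma\nu^2}{(\mu-\delta\tau)B}.$$

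*Proof.* See Section 8. ∎

Given Theorem 1, the proof uses standard cocoercivity arguments, as in [1, 5]. If $g$ is only convex, adding the penalty $\frac{\delta\tau}{2}\|x\|^2$ brings it within the scope of Theorem 2, at every image size.

## 5. Sharpness of the Constants

We first show that nonexpansiveness fails in a small example, and then that neither theorem can be improved.

### 5.1. An Example with Two Pixels

Let $\alpha>0$ and $\sigma=1$. Let $u=(\sqrt{1-\varepsilon^2},\varepsilon)$, and let $u^\perp$ be a unit vector orthogonal to $u$. Take the flat prior on the half-plane $\{u\cdot x\ge0\}$. Its denoiser is the pointwise limit of the denoisers for uniform priors on large half-discs, so it suffices to show that it is not nonexpansive.

We have $\mathsf D(z+su^\perp)=\mathsf D(z)+su^\perp$. If $\mathsf D$ were nonexpansive, comparing $z+su^\perp$ with $z'$ as $s\to\pm\infty$ would show that $\langle\mathsf D(z)-z,u^\perp\rangle$ is constant. Moving $z$ deep into the half-plane shows that the constant is zero. So $\mathsf D(0)$ would be parallel to $u$.

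The posterior at $0$ is the law of $|Z_1|u+Z_2u^\perp$, with $Z_1,Z_2$ independent standard normals. As $\varepsilon\to0$, linearizing (6) gives $\mathsf D_2(0)/u_2\to\mathbb E|Z_1|$. Meanwhile $\mathsf D_1(0)/u_1$ tends to the solution of (6) for $|Z_1|$. This solution is strictly smaller than $\mathbb E|Z_1|$, because the median of $|Z_1|$ is below its mean. Hence $\mathsf D(0)$ is not parallel to $u$ for small $\varepsilon$.

### 5.2. The Worst Case

**Theorem 3.** *Fix $\alpha\in(0,1]$ and $\sigma>0$.*

*(a) The supremum of the Lipschitz constant of $\mathsf D$, over all $n$ and all log-concave priors on $\mathbb R^n$, equals $1+\delta$. For $2\mathsf D-\mathsf I$ it equals $\kappa$.*

*(b) Let $0<\mu<\delta\tau$. There are a dimension $n$, a log-concave prior, a vector $y\in\mathbb R^n$ and a number $\varepsilon>0$ with the following property. Run (3) from $x^0=0$ with $g(x)=\frac\mu2\|x-y\|^2$, exact gradients, and any step sizes $\gamma_k\in(0,1/(L+2\tau)]$, where $L=\mu$. Then the zero set of $\mathsf G$ is nonempty and bounded, the iterates are bounded, and*
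$$\|\mathsf G(x^k)\|\ge\varepsilon\qquad\text{for all }k\ge0.$$

*Proof.* See Section 9. ∎

The instance in (b) satisfies every assumption of [1] except nonexpansiveness. Its iterates rotate forever in a planar annulus. With the same prior and data, training on the squared loss alone would give linear convergence for any constant step size in this range.

## 6. Conclusion

For log-concave priors, an $\ell_1$ term in the training loss raises the worst-case Lipschitz constant of the optimal denoiser from $1$ to $(1+\sqrt{\pi/2})/2$, whatever its weight. On-RED converges for all such priors exactly when $\mu/\tau\ge(\sqrt{\pi/2}-1)/2$. These results concern the exact minimizer of the expected loss and a convex data-fidelity term. They do not address the approximation error of a trained network or the nonconvex phase retrieval objective.

## 7. Proof of Theorem 1

The derivative of a median is a conditional expectation on a hyperplane, so we need a trace inequality. We prove one successively on Gaussian half-lines, general half-lines, half-spaces and the whole space.

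Define the *index* of a probability density $\rho$ on $[0,\infty)$ by
$$a(\rho)=-\rho'(0+)/\rho(0)^2 .$$
It is unchanged by rescaling the variable. Our one-sided bounds are affine in the index, and the index terms from the two sides of a hyperplane will cancel. Set $c=2-\pi/2>0$.

**Proposition 1.** *For $b\in\mathbb R$, let $\rho_b(s)\propto e^{-bs-s^2/2}$ on $[0,\infty)$. The map $b\mapsto a(\rho_b)$ is an increasing bijection onto $(-\infty,1)$. For $\rho=\rho_b$ and every bounded Lipschitz function $h$,*
$$h(0)^2\le\Big(\frac\pi2-c\,a(\rho)\Big)\int(h^2+h'^2)\,\rho . \tag{7}$$

*Proof.* Let $R_j(b)=\int_0^\infty s^je^{-bs-s^2/2}ds$. Then
$$R_j'=-R_{j+1},\qquad R_1=1-bR_0,\qquad R_2=R_0-bR_1 .$$
The index is $a=bR_0=1-R_1$, which proves the first claim.

The function $h_0(s)=R_0(b+s)$ solves $h_0''-(b+s)h_0'=h_0$. Integration by parts therefore gives
$$\int(hh_0+h'h_0')\rho_b=h(0)R_1/R_0 .$$
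Taking $h=h_0$ gives $\int(h_0^2+h_0'^2)\rho_b=R_1$. By Cauchy–Schwarz,
$$h(0)^2\le\Theta\int(h^2+h'^2)\rho_b,\qquad \Theta=R_0^2/R_1 .$$
Write $m_j=R_j/R_0$. Then
$$\frac{d\Theta}{da}=-S,\qquad S=\frac2{m_2}-\frac1{m_1^2}.$$
At $b=0$ we have $a=0$, $\Theta=\pi/2$ and $S=c$. It remains to show that $S$ is nondecreasing in $b$. Then $\Theta$ is concave in $a$ and lies below its tangent $\pi/2-ca$.

Let $\omega=m_2/m_1^2-1>0$. The function $e^{-b^2/2}R_2=\int_b^\infty(s-b)^2e^{-s^2/2}ds$ is log-concave, being a convolution of log-concave functions. Its first two derivatives are $-2e^{-b^2/2}R_1$ and $2e^{-b^2/2}R_0$. Hence $R_0R_2\le2R_1^2$, that is, $\omega\le1$ and $S=(1-\omega)/m_2\ge0$.

From $m_1'=-\omega m_1^2$ and $m_2=1-bm_1$ we get $m_2'=-m_1m_2(S+\omega)$, and then
$$\omega'=m_1(1+\omega)(\omega-S),\qquad S'=\frac{2m_1}{m_2}\,(S-\omega^2).$$
Suppose that $\omega^2-S=\eta>0$ at some $b_0$. While $S<\omega^2\le\omega$, the function $S$ decreases and $\omega$ increases. So $\omega^2-S\ge\eta$ for all $b\ge b_0$. There we also have $2m_1/m_2\ge1/m_1\ge1/m_1(b_0)$. Thus $S\to-\infty$, contradicting $S\ge0$. Hence $S\ge\omega^2$ everywhere, and $S'\ge0$. ∎

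The next step is a variant of the one-dimensional Caffarelli contraction theorem [22], in which the comparison measure is chosen by its index.

**Proposition 2.** *Let $\rho=e^{-W}$ be a probability density on a bounded interval $[0,l)$. Suppose that $W$ is finite and continuous, $W(s)-s^2/2$ is convex, and $W'(0+)$ is finite. Then (7) holds for every Lipschitz function $h$.*

*Proof.* Put $a=a(\rho)=W'(0+)/\rho(0)$. Convexity gives $1\le\rho(0)R_0(W'(0+))$. Since $bR_0(b)<1$ for all $b$, it follows that $a<1$. Choose $b$ with $a(\rho_b)=a$.

Let $F$ and $F_b$ be the distribution functions of $\rho$ and $\rho_b$. On $[0,1)$ define $J=\rho\circ F^{-1}$ and $J_b=\rho_b\circ F_b^{-1}$. Since $J'=-W'\circ F^{-1}$ and $(F^{-1})'=1/J$, we have $J''\le-1/J$ in the sense of distributions, and $J'(0+)=-aJ(0)$. Likewise $J_b''=-1/J_b$ and $J_b'(0)=-aJ_b(0)$. The Wronskian $\Omega=J'J_b-JJ_b'$ thus satisfies
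$$\Omega(0+)=0,\qquad \Omega'\le J/J_b-J_b/J,\qquad (J/J_b)'=\Omega/J_b^2 .$$

We claim that $J\ge J_b$. Otherwise, let $(u_0,u_1)$ be a maximal open interval on which $J<J_b$. Either $u_0=0$ or $J(u_0)=J_b(u_0)$, and in both cases $\Omega(u_0+)\le0$. So $\Omega$ is negative and decreasing on the interval. Then $J/J_b$ is decreasing there, which forces $u_1=1$. But $\int^1du/J_b^2=\int^\infty ds/\rho_b=\infty$, so $J/J_b\to-\infty$. This is impossible.

The map $\Psi=F^{-1}\circ F_b$ fixes $0$ and pushes $\rho_b$ forward to $\rho$. Its derivative $(J_b/J)\circ F_b$ is at most $1$. Apply Proposition 1 to $h\circ\Psi$. ∎

We pass to higher dimensions by the bisection method of Payne and Weinberger [23] and Lovász and Simonovits [24]. Our functionals involve a boundary integral and its derivative, so we give the argument in full.

Let $f=e^{-V}$ with $V$ smooth and $\nabla^2V\succeq I$, and let $H=\{x_1=0\}$. For a convex polytope $C\subset\{x_1\ge0\}$ with nonempty interior, put
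$$p_C(t)=\int_{C\cap\{x_1=t\}}f .$$
This function is log-concave. It is smooth on some interval $[0,t_0]$, because the vertices of the slice move affinely for small $t$. When $p_C(0)>0$, let $\mathbb E_C$ and $T_C$ denote the $f$-weighted averages over $C$ and $C\cap H$, and let $a_C$ be the index of the density $p_C/\int_Cf$.

**Proposition 3.** *Let $K\subset\{x_1\ge0\}$ be a box with a facet in $H$. For every $h\in C^1(\mathbb R^n)$,*
$$2T_Kh\le\mathbb E_K\big[h^2+\|\nabla h\|^2\big]+\frac\pi2-c\,a_K. \tag{8}$$

*Proof.* For $n=1$ this follows from Proposition 2 and the arithmetic–geometric mean inequality. Let $n\ge2$, and suppose that (8) fails by at least $\varepsilon>0$. Put $p_0=p_K(0)/\int_Kf$. Call a convex polytope $C\subset K$ with nonempty interior *bad* if
$$p_C(0)-p_0\int_Cf=0 \tag{9}$$
and
$$\frac2{p_0}\int_{C\cap H}hf-\int_C\Big(h^2+\|\nabla h\|^2+\frac\pi2+\varepsilon\Big)f-\frac c{p_0^2}\,p_C'(0+)\ge0. \tag{10}$$
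Given (9), condition (10) says that (8) fails on $C$ by at least $\varepsilon$. So $K$ is bad. The left sides of (9) and (10) are additive when $C$ is cut into two pieces by a hyperplane other than $H$.

*Bisection.* Let $C$ be bad, and let $A\not\subset H$ be an affine subspace of codimension two. Rotate a half-space whose boundary contains $A$ through half a turn. The left side of (9), evaluated on the part of $C$ in the half-space, varies continuously and ends at the negative of its initial value. So some cut gives two pieces that satisfy (9). By additivity one of them is bad. If one piece has empty interior, we keep $C$.

Apply this step along a dense sequence $A_1,A_2,\ldots$ of such subspaces. We obtain bad polytopes $C_1\supset C_2\supset\cdots$, where $C_j$ lies on one side of a hyperplane containing $A_j$. Their intersection $C_\infty$ has dimension at most one. Otherwise it would contain a two-dimensional disc, and some $A_j$ would cross the disc transversally at an interior point. The $j$th hyperplane would then contain both the disc and $A_j$, which together span $\mathbb R^n$.

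*Passage to the limit.* Let $\rho_j=p_{C_j}/\int_{C_j}f$ and $a_j=a_{C_j}$. By (9), $\rho_j(0)=p_0$. Log-concavity of $\rho_j$ and of its tail function gives
$$\rho_j(t)\le p_0e^{-a_jp_0t},\qquad\int_t^\infty\rho_j\le e^{-p_0t}. \tag{11}$$
The first bound implies $a_j\le1$, and badness implies $c\,a_j\ge-2\max_K|h|$. Along a subsequence, $a_j\to a$ and the normalized restrictions of $f\,dx$ to $C_j$ converge weakly to a measure $Q_\infty$ on $C_\infty$. The measure $e^{\|x\|^2/2}Q_\infty$ is log-concave, being a weak limit of log-concave measures.

Under $Q_\infty$, the coordinate $x_1$ has a log-concave density $\rho$ that satisfies (11) with $a$ in place of $a_j$. Hence $\rho(0+)=p_0$ and $a\le a(\rho)<\infty$. Since $x_1$ has a density, $C_\infty$ is a segment that is not parallel to $H$. Every $C_j$ meets $H$, so the sets $C_j\cap H$ shrink to an endpoint $x^\circ$ of this segment, and $T_{C_j}h\to h(x^\circ)$.

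Apply Proposition 2 to $Q_\infty$, parametrized by arc length from $x^\circ$. Since the index is scale invariant, we get
$$2h(x^\circ)\le\mathbb E_{Q_\infty}\big[h^2+\|\nabla h\|^2\big]+\frac\pi2-ca .$$
Passing to the limit in (10), divided by $\int_{C_j}f$, shows that this inequality fails by at least $\varepsilon$. This is a contradiction. ∎

From now on, $Q=e^{-V}dx$ is a probability measure with $V$ smooth, $\nabla^2V\succeq I$ and $\nabla^2V$ bounded. Let $p_i$ be the density of $x_i$, and let $T_{i,t}h=\mathbb E[h\mid x_i=t]$. For $h\in C_c^\infty$,
$$\sup_t|p_i(t)\,T_{i,t}h|\le\int|\partial_i(he^{-V})|\le\big(1+\mathbb E(\partial_iV)^2\big)^{1/2}\|h\|_{H^1}.$$
Thus $T_{i,t}$ extends continuously to $H^1$, and $t\mapsto p_i(t)T_{i,t}h$ is continuous for every $h\in H^1$.

**Proposition 4 (trace inequality).** *Let $q=Q(x_i\le t)$. For every $h\in H^1$,*
$$\big(\mathbb E[h\mid x_i=t]\big)^2\le\frac{\pi}{8q(1-q)}\ \mathbb E\big[h^2+\|\nabla h\|^2\big].$$

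At the median the constant is $\pi/2$. It is attained by the standard Gaussian measure and $h(x)=R_0(|x_i|)$.

*Proof.* We may take $i=1$, $t=0$ and $h\in C_c^\infty$. First replace $Q$ by its normalized restriction to a cube centered at the origin, and let $p$ be the resulting density of $x_1$. The hyperplane $H$ cuts the cube into boxes $K_\pm$ of masses $q_\pm$. After reflecting $K_-$, their indices are $a_\pm=\mp q_\pm p'(0)/p(0)^2$. Therefore
$$a_+/q_++a_-/q_-=0 .$$
For $s\in\mathbb R$, apply (8) to $sq_\pm h$ on $K_\pm$, divide by $q_\pm$, and add the two inequalities. The index terms cancel, leaving
$$4s\,T_{1,0}h\le s^2\|h\|_{H^1}^2+\frac{\pi}{2q_+q_-}.$$
Let the cube grow to $\mathbb R^n$ and optimize over $s$. ∎

We now prove Theorem 1. By (D3) we may take $\sigma=1$. By (D2) we may replace $P$ by its convolution with a narrow Gaussian. Then each posterior $Q=Q_z$ has the form assumed in Proposition 4, and $\mathsf D$ is smooth by (6) and the implicit function theorem. Fix $z$ and a direction $v\in\mathbb R^n$. It suffices to show that
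$$\|2\,\partial_v\mathsf D(z)-v\|^2\le\frac\pi2\|v\|^2 .$$

*Step 1: the covariance representation.* Choose $u_j\in C_c^\infty$ with $-\mathcal Lu_j\to v\cdot(x-\mathbb Ex)$ in $L^2(Q)$. By (4), the gradients $\nabla u_j$ converge in $(H^1)^n$ to a vector field $w$, and $\sum_i\|w_i\|_{H^1}^2\le\operatorname{Var}(v\cdot x)$. Integration by parts gives
$$\operatorname{Cov}(F,v\cdot x)=\mathbb E[\nabla F\cdot w]\qquad\text{for Lipschitz }F. \tag{12}$$
In particular, $\operatorname{Var}(v\cdot x)=v\cdot\mathbb Ew$. The functions $h_i=2w_i-v_i$ therefore satisfy
$$\sum_i\|h_i\|_{H^1}^2=4\sum_i\|w_i\|_{H^1}^2-4\,v\cdot\mathbb Ew+\|v\|^2\le\|v\|^2. \tag{13}$$

*Step 2: the derivative of one pixel.* Fix $i$, and write $m=\mathsf D_i(z)$, $p=p_i(m)$ and $T=T_{i,m}$. The derivative of $\mathbb E_{Q_z}F$ in the direction $v$ is $\operatorname{Cov}(F,v\cdot x)$. Apply (12) to $x_i$, and to ramp functions approximating the indicator of $\{x_i>m\}$. With $m$ held fixed, we get
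$$\partial_v\,\mathbb Ex_i=\mathbb Ew_i,\qquad\partial_v\,Q_z(x_i>m)=p\,Tw_i .$$
Differentiating (6) now gives $\partial_v\mathsf D_i=\Lambda_iw_i$, where
$$\Lambda_i=(1-\theta)\,\mathbb E+\theta\,T,\qquad\theta=\frac{\alpha p}{1-\alpha+\alpha p}\in[0,1].$$
Since $\Lambda_i1=1$, it follows that
$$2\,\partial_v\mathsf D_i-v_i=\Lambda_ih_i. \tag{14}$$

*Step 3: the norm of $\Lambda_i$ on $H^1$.* The functional $\mathbb E$ is represented by the constant $1$. Since $T1=1$, the functional $T$ is represented by $1+h^\perp$ with $h^\perp$ orthogonal to $1$. So $\Lambda_i$ is represented by $1+\theta h^\perp$. Put $d=|2Q(x_i\le m)-1|$. Proposition 4 gives $\|T\|^2\le\pi/(2(1-d^2))$, and hence
$$\|\Lambda_i\|^2=1+\theta^2(\|T\|^2-1)\le1+\theta^2\,\frac{\pi/2-1+d^2}{1-d^2}. \tag{15}$$

We claim that the right side is at most $\pi/2$. This is clear if $d=0$ or $\alpha=0$. Otherwise, by reflection, assume that $Q(x_i>m)=(1-d)/2$. Equation (6) reads $(1-\alpha)(\mathbb Ex_i-m)=\alpha d/2$. The tail function $\bar F$ of $x_i$ is log-concave, so $\bar F(m+s)\le\bar F(m)e^{-sp/\bar F(m)}$. Thus
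$$p\,(\mathbb Ex_i-m)\le p\int_0^\infty\bar F(m+s)\,ds\le\bar F(m)^2=\frac{(1-d)^2}4 .$$
Consequently
$$\frac1\theta=1+\frac{d}{2p\,(\mathbb Ex_i-m)}\ge\frac{1+d^2}{(1-d)^2}.$$
Finally, $(1-d)^4\le1-d^2$, and $\pi/2-1+d^2\le(\pi/2-1)(1+d^2)^2$ because $\pi>3$. Substituting these bounds in (15) proves the claim.

Combining the claim with (13) and (14), we obtain
$$\|2\,\partial_v\mathsf D(z)-v\|^2=\sum_i(\Lambda_ih_i)^2\le\frac\pi2\sum_i\|h_i\|_{H^1}^2\le\frac\pi2\|v\|^2 .$$
This proves Theorem 1. ∎

## 8. Proof of Theorem 2

**Proposition 5.** *Under Assumptions 1(a) and 2, with any $\mu>0$, the zero set of $\mathsf G$ is nonempty and bounded.*

*Proof.* The posterior mean $\mathsf M$ is nonexpansive. A mean and a median differ by at most one standard deviation, which is at most $\sigma$ for each pixel. So (D1) gives $\|\mathsf D(x)-\mathsf M(x)\|\le\sigma\sqrt n$. Hence $\langle\mathsf G(x),x\rangle\ge\mu\|x\|^2-C\|x\|$ for some constant $C$. This bounds the zero set. Since $\mathsf G$ is continuous, it also gives a zero by Brouwer's theorem. ∎

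By Theorem 1, the operator $\mathsf S=(2\mathsf D-\mathsf I)/\kappa$ is nonexpansive. We can write
$$\mathsf G=(\nabla g-\delta\tau\,\mathsf I)+\frac{\kappa\tau}2(\mathsf I-\mathsf S).$$
For $\mu\ge\delta\tau$, the first term is an $L$-Lipschitz gradient of a convex function, so it is $1/L$-cocoercive. The second term is $1/(\kappa\tau)$-cocoercive. Their sum is $1/(L+\kappa\tau)$-cocoercive. Since $\kappa<2$,
$$\langle\mathsf G(x),x-x^*\rangle\ge\frac{\|\mathsf G(x)\|^2}{L+2\tau}.$$
Expanding (3), and using Assumption 1(b) and $\gamma\le1/(L+2\tau)$, we get
$$\mathbb E\|x^k-x^*\|^2\le\mathbb E\|x^{k-1}-x^*\|^2-\frac\gamma{L+2\tau}\,\mathbb E\|\mathsf G(x^{k-1})\|^2+\frac{\gamma^2\nu^2}B .$$
Summing over $k$ gives the first bound.

For the second bound, write
$$\mathsf I-\gamma\mathsf G=\Big[\Big(1-\frac{\gamma\tau}2\Big)\mathsf I-\gamma\nabla g\Big]+\frac{\gamma\kappa\tau}2\,\mathsf S .$$
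Since $\gamma(L+\tau/2)\le1$, the bracket is the gradient of a convex function and is $(1-\gamma\tau/2-\gamma\mu)$-Lipschitz. So $\mathsf I-\gamma\mathsf G$ is a contraction with factor $\varrho=1-\gamma(\mu-\delta\tau)$. The zero is therefore unique, and
$$\mathbb E\|x^k-x^*\|^2\le\varrho^2\,\mathbb E\|x^{k-1}-x^*\|^2+\gamma^2\nu^2/B .$$
Iterate this inequality and use $1-\varrho^2\ge1-\varrho$. ∎

## 9. Proof of Theorem 3

We construct priors that tie the sum of the pixels to the sum of their signs. Such a constraint is not convex. However, its curvature tends to zero as the dimension grows, so a vanishing quadratic term restores log-concavity.

Let $r=1/\kappa=\sqrt{2/\pi}$. For an angle $\phi$, put
$$c_1=\sqrt{\frac{1-r}2},\qquad c_2=-e^{-\mathrm i\phi}\sqrt{\frac{1+r}2},$$
$$\zeta=-c_1^2-\frac{\sqrt{1-r^2}}r\,c_1\bar c_2=\frac{r-1+(\kappa-r)e^{\mathrm i\phi}}2 .$$
Then $c_1^2+|c_2|^2=1$, and $\zeta=\delta$ when $\phi=0$.

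For $\beta>0$ and $v\in\mathbb C\setminus\{0\}$, consider the probability density on $\mathbb C$ proportional to
$$\exp\big(-|u-c_1v|^2/2-\beta|u|\big). \tag{16}$$
By reflection symmetry, its mean is $(1-\lambda_\beta(v))\,c_1v$ for a real continuous function $\lambda_\beta$. Integration by parts gives $\lambda_\beta(v)c_1v=\beta\,\mathbb E[u/|u|]$. Pairing $u$ with $-u$ shows that $\mathbb Eu$ and $\mathbb E[u/|u|]$ are both positive multiples of $v$. Hence
$$0<\lambda_\beta(v)\le\min\{1,\ \beta/(c_1|v|)\}. \tag{17}$$
As $\beta\to\infty$, the density (16) concentrates at $0$, so $\lambda_\beta\to1$ uniformly on compact subsets of $\mathbb C\setminus\{0\}$. Define
$$\mathsf D_\infty(v)=v+\zeta\lambda_\beta(v)\,v,\qquad\mathsf D_\infty(0)=0 .$$

**Proposition 6.** *Fix $\alpha\in(0,1]$, $\sigma>0$, $\phi$ and $\beta$. There is a sequence of log-concave priors, each with a two-dimensional subspace invariant under its denoiser, with the following property. When each subspace is identified with $\mathbb C$ by a suitable linear similarity, the restricted denoisers converge to $\mathsf D_\infty$ uniformly on compact sets.*

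*Proof.* By Theorem 1, pointwise convergence of denoisers implies uniform convergence on compact sets. We first treat $\alpha=1$.

*The prior.* Identify $\mathbb R^{2N}$ with $\mathbb C^N$, so that real and imaginary parts are separate pixels. Define
$$\chi(s)=\frac{\operatorname{sign}s-rs}{\sqrt{1-r^2}},\qquad\chi_N(s)=\frac{\tanh(N^{1/8}s)-rs}{\sqrt{1-r^2}},$$
and let these functions act separately on real and imaginary parts. Set
$$\xi_N=\frac1{\sqrt N}\sum_jx_j,\qquad\psi_N=\frac1{\sqrt N}\sum_j\chi(x_j),\qquad u_N=c_1\xi_N+\frac{c_2}{\sqrt N}\sum_j\chi_N(x_j).$$
With $\eta_N=N^{-1/8}$, let $P_N$ have density proportional to
$$\exp\big(-\eta_N\|x\|^2/2-\beta|u_N(x)|\big).$$
We have $|u_N|=\sup_{|e|=1}\operatorname{Re}(\bar eu_N)$. Each function in the supremum has a diagonal Hessian with entries $O(N^{-1/4})$, uniformly in $x$ and $e$. For large $N$, the potential of $P_N$ is thus a supremum of convex functions, and $P_N$ is log-concave.

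By permutation symmetry, the plane $\{vN^{-1/2}(1,\ldots,1):v\in\mathbb C\}$ is invariant under the denoiser. Let $\mathsf D_N(v)$ be the restricted map at the noise level $\sigma_N=(1-\eta_N)^{-1/2}$. Relative to the standard Gaussian measure on $\mathbb R^{2N}$, the posterior at $v$ has density proportional to
$$W_N=\exp\big((1-\eta_N)\operatorname{Re}(\bar v\xi_N)-\beta|u_N|\big).$$

*The limit of the median.* For $t\in\mathbb R$, let
$$Y_N(t)=\frac1{\sqrt N}\sum_j\operatorname{sign}\big(\operatorname{Re}x_j-t/\sqrt N\big).$$
All the pixels $\operatorname{Re}x_j$ have posterior median $\operatorname{Re}\mathsf D_N(v)/\sqrt N$. So the posterior expectation of $Y_N(t)$ has the sign of $\operatorname{Re}\mathsf D_N(v)-t$.

We compute its limit under the standard Gaussian measure. For a standard normal $Z$, the variable $\chi(Z)$ is centered, has variance one, and is uncorrelated with $Z$. By the central limit theorem, $(\xi_N,\psi_N)$ converges in law to a pair $(\xi,\psi)$ whose four real coordinates are independent standard normals. With errors tending to zero in $L^2$,
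$$u_N=c_1\xi_N+c_2\psi_N+o(1),\qquad Y_N(t)=\operatorname{Re}\big(r\xi_N+\sqrt{1-r^2}\,\psi_N\big)-rt+o(1).$$
The first relation holds because $\chi_N-\chi$ is odd and tends to zero in Gaussian $L^2$. The second holds because $Y_N(t)-Y_N(0)$ has mean tending to $-rt$ and variance $O(N^{-1/2})$.

Since $\xi_N$ is exactly Gaussian, $W_N$ is bounded in every $L^p$ with $p<\infty$. Also, $Y_N(t)$ is bounded in $L^2$. So $W_N$ and $W_NY_N(t)$ are uniformly integrable. The posterior expectation of $Y_N(t)$ therefore converges to the expectation of $\operatorname{Re}(r\xi+\sqrt{1-r^2}\,\psi)-rt$ under the Gaussian law reweighted by
$$\exp\big(\operatorname{Re}(\bar v\xi)\big)\cdot\exp(-\beta|u|),\qquad u=c_1\xi+c_2\psi .$$

The first factor shifts the mean of $(\xi,\psi)$ to $(v,0)$. Under the shifted law, $(\xi,\psi)-(c_1,\bar c_2)u$ is independent of $u$. The second factor gives $u$ the density (16), which changes its mean by $-\lambda_\beta(v)c_1v$, or by zero if $v=0$. It thus changes the mean of $(\xi,\psi)$ by $-(c_1,\bar c_2)\lambda_\beta(v)c_1v$. By the definition of $\zeta$, the limit equals
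$$r\big(\operatorname{Re}\mathsf D_\infty(v)-t\big).$$
As $t$ is arbitrary, $\operatorname{Re}\mathsf D_N(v)\to\operatorname{Re}\mathsf D_\infty(v)$. The imaginary parts converge by the same argument.

*The noise level.* Dilate $P_N$ by $\sigma/\sigma_N$, and measure $v$ in units of $\sigma$. By (D3), the restricted denoiser at noise level $\sigma$ is $\mathsf D_N(\sigma_Nv)/\sigma_N$. It has the same limit because $\sigma_N\to1$.

*The case $0<\alpha<1$.* Push the prior forward by the isometry $\iota x=M^{-1/2}(x,\ldots,x)$, which makes $M$ copies of each pixel. The posterior at $\iota z$ is the image of the posterior at $z$. Moreover,
$$\ell_\alpha(\iota e)=(1-\alpha)\|e\|^2+\alpha\sqrt M\,\|e\|_1 .$$
On the range of $\iota$, the new denoiser is therefore the old one with the parameter $\alpha\sqrt M/(1-\alpha+\alpha\sqrt M)$. This parameter tends to $1$ as $M\to\infty$. By (D2), it suffices to take $M$ large enough for each $N$. ∎

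We now prove Theorem 3.

*Part (a).* Take $\phi=0$. Then $\mathsf D_\infty(1)-\mathsf D_\infty(0)=1+\delta\lambda_\beta(1)$, which tends to $1+\delta$ as $\beta\to\infty$. The corresponding increment of $2\mathsf D_\infty-\mathsf I$ tends to $1+2\delta=\kappa$. Proposition 6 gives the lower bounds, and Theorem 1 gives the upper bounds.

*Part (b).* First take $y=0$. On the invariant plane of Proposition 6, write $\mathsf G(v)=\Gamma(v)v$ for $v\ne0$, with $\Gamma(v)\in\mathbb C$. Along the sequence of priors, $\Gamma$ converges uniformly on compact subsets of $\mathbb C\setminus\{0\}$ to
$$\Gamma_\infty(v)=\mu-\tau\zeta\lambda_\beta(v).$$

Since $\mu<\delta\tau$, we can choose a small $\phi>0$ with $\tau\operatorname{Re}\zeta>\mu$, $\operatorname{Im}\zeta>0$ and $|\zeta|<1/4$. Next choose $\beta$ large, and then $R\ge2$ large. Let $\mathcal A=\{1\le|v|\le2R\}$. By (17) and the convergence $\lambda_\beta\to1$, the function $\Gamma=\Gamma_\infty$ satisfies

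1. $\operatorname{Re}\Gamma<0$ for $1\le|v|\le2$;
2. $|\Gamma-\mu|<\mu$ for $R\le|v|\le2R$;
3. $\operatorname{Im}\Gamma<0$ and $|\Gamma|<\tau/2$ on $\mathcal A$.

These are strict inequalities on compact sets, so they also hold for some prior in the sequence. Fix that prior.

A step of (3) multiplies $v$ by $1-\gamma_k\Gamma(v)$, where $\gamma_k\tau\le1/2$ and $\gamma_k\mu\le1$. By property 3, the modulus of this factor lies in $[3/4,5/4]$ on $\mathcal A$. By property 1, it exceeds $1$ when $1\le|v|\le2$. By property 2, it is at most $1-\gamma_k\mu+\gamma_k|\Gamma-\mu|<1$ when $R\le|v|\le2R$. Hence every step maps $\mathcal A$ into itself.

By property 3, the continuous map $\mathsf G$ has no zero on the compact set $\mathcal A$, so $\|\mathsf G\|\ge\varepsilon>0$ there. Finally, translate the prior and $y$ together so that $x^0=0$ corresponds to $v=1$. The iterates stay in the translated annulus, and the zero set of $\mathsf G$ is nonempty and bounded by Proposition 5. ∎
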